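# Splitting Methods for Extended and Variational Sums: Convergence in Finite Dimensions under Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

We study the Dykstra–Uzawa, Douglas–Rachford and Chambolle–Pock methods for two maximal monotone operators whose domains meet. No qualification condition is imposed, and the usual sum need not have a zero. Suppose that the space is finite dimensional and that one operator is strongly monotone, as is automatic when a resolvent is computed. Then the primal iterates are always bounded, and they converge to the zero of the extended sum whenever it has one. For semialgebraic operators they always converge, to the zero of the variational sum. Analogous results hold for compositions. Neither hypothesis can be dropped: the Douglas–Rachford iterates can be unbounded in $\ell_2$, and also in $\mathbb R^5$ when strong monotonicity is assumed only for the extended sum.

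*Keywords:* Monotone operators, extended sum, variational sum, enlargements, Dykstra's algorithm, Douglas–Rachford method, nonexpansive mappings

*Mathematics Subject Classification:* 47H05, 47H09, 47J25

## 1. Introduction

The pointwise sum of two maximal monotone operators may fail to be maximal. Two substitutes have received particular attention: the *variational sum* of Attouch, Baillon and Théra [1], defined by Yosida regularization, and the *extended sum* of Revalski and Théra [20], defined by enlargements. García, Lassonde and Revalski [11] proved that the extended sum is monotone and related it to extended compositions. García [9] showed that it is contained in the variational sum; see also [10, 19].

Splitting methods use the two operators separately, so they can be run whether or not the sum is maximal. One would like to know whether they then compute a generalized sum.

Dykstra's algorithm [6] suggests that they might. Bauschke and Combettes [3] proved that its version for monotone operators converges to $(I+T_1+T_2)^{-1}r$ whenever this point exists. By a different argument, they proved that for subdifferentials it converges to $(I+\partial(f+g))^{-1}r$ as soon as $f+g$ is proper. In both cases the limit is the resolvent of the extended sum at $r$. However, the first proof needs a fixed point of the iteration, and the second needs function values. A general extended sum provides neither.

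The convergence theorems for zeros of extended sums due to Moudafi and Théra [17] and Lassonde and Nagesseur [14] concern weighted averages of iterates with vanishing steps. Ryu, Liu and Yin [22] studied the Douglas–Rachford method without fixed points for convex minimization, and obtained convergence of averaged objective values under strong duality.

Here we treat the iterates themselves, with constant steps, for three standard methods. Assume that the spaces are finite dimensional, that the domains meet, and that one operator is strongly monotone. Theorem 4.1 shows that the primal iterates are bounded, and that they converge to the zero of the extended sum if there is one. If the operators are semialgebraic, they always converge to the zero of the variational sum. For resolvents the strong monotonicity is automatic. Thus, in finite dimensions, Dykstra's algorithm computes the resolvent of the extended sum of any two maximal monotone operators with intersecting domains, wherever that resolvent is defined.

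The difficulty is that the multipliers escape to infinity, possibly as fast as $\sqrt n$. Monotonicity then controls only averages of the primal iterates. To pass from averages to single iterates, we show that an orbit of a nonexpansive mapping in $\mathbb R^d$ can display square root growth on only a few time scales at once.

Section 2 contains the required estimates for generalized sums. The results on nonexpansive mappings are proved in Section 3 and applied in Section 4. Section 5 gives counterexamples without finite dimension and without a strongly monotone summand.

## 2. Preliminary notions and estimates

All spaces are real Hilbert spaces, identified with their duals. We refer to [4] for Minty's theorem and the basic properties of resolvents. For a maximal monotone $T$ we write $J_T=(I+T)^{-1}$, $T_\lambda=(I-J_{\lambda T})/\lambda$ for $\lambda>0$, and $T_0=T$. The *enlargement* of $T$ is
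$$T^\varepsilon x=\{x^*:\langle u^*-x^*,u-x\rangle\ge-\varepsilon\ \text{ for all }(u,u^*)\in\operatorname{Gr}T\},\qquad\varepsilon\ge0,$$
so that $T^0=T$. The *extended sum* and the *extended composition* with a continuous linear $A:Y\to X$ are
$$(T_1\underset{\rm ext}+T_2)x=\bigcap_{\varepsilon>0}\overline{T_1^\varepsilon x+T_2^\varepsilon x},\qquad (A^*TA)_{\rm ext}\,y=\bigcap_{\varepsilon>0}\overline{A^*T^\varepsilon Ay}.$$
The extended sum of maximal monotone operators is monotone [11, Proposition 3.4]. The normal cone mapping of a closed subspace $L$ satisfies $N_L^\varepsilon=N_L$ [11, Proposition 2.3].

The *variational sum* $T_1\underset v+T_2$ is the lower limit of the graphs of $T_{1,\alpha}+T_{2,\beta}$ as $(\alpha,\beta)\to0$ with $\alpha,\beta\ge0$ and $\alpha+\beta>0$. Since resolvents are nonexpansive,
$$r\in x+(T_1\underset v+T_2)x\iff(I+T_{1,\alpha}+T_{2,\beta})^{-1}r\to x.\tag{1}$$
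The *variational composition* $(A^*TA)_v$ is the lower limit of $A^*T_\lambda A$, and has the analogous description. Both operators are monotone.

We consider the inclusion $0\in Sy+A^*TAy$ under the following hypothesis.

**(H)** $S:Y\rightrightarrows Y$ and $T:X\rightrightarrows X$ are maximal monotone, $S$ is strongly monotone with modulus $\mu>0$, $A:Y\to X$ is linear and continuous, and $A(\operatorname{Dom}S)\cap\operatorname{Dom}T\ne\emptyset$.

**Definition 2.1.** A point $\bar y$ is an *extended solution* if $0\in\overline{S^\varepsilon\bar y+A^*T^\varepsilon A\bar y}$ for every $\varepsilon>0$.

For $A=I$, these are the zeros of $S\underset{\rm ext}+T$.

For $\lambda>0$, let $y(\lambda)$ be the unique zero of $S+A^*T_\lambda A$, and put $p(\lambda)=T_\lambda Ay(\lambda)$. Thus
$$-A^*p(\lambda)\in Sy(\lambda),\qquad p(\lambda)\in T\big(Ay(\lambda)-\lambda p(\lambda)\big).\tag{2}$$

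**Lemma 2.2.** *Assume* (H). *Let $(y,s)\in\operatorname{Gr}S$ and $(b,p)\in\operatorname{Gr}T$, and put $e=s+A^*p$ and $f=Ay-b-\lambda p$. Then*
$$\mu\|y-y(\lambda)\|^2+\lambda\|p-p(\lambda)\|^2\le\|e\|^2/\mu+\|f\|^2/\lambda.\tag{3}$$
*In particular, $y(\lambda)$ and $\sqrt\lambda\,p(\lambda)$ are bounded as $\lambda\downarrow0$.*

**Proof.** Compare the two pairs with (2) and add the monotonicity inequalities. The left side of (3) is then at most $\langle e,y-y(\lambda)\rangle-\langle f,p-p(\lambda)\rangle$, and the Cauchy–Schwarz inequality gives (3). For the last assertion, fix pairs with $b=Ay$. □

The next result is a form of García's inclusion [9] which also controls the multipliers.

**Proposition 2.3.** *Assume* (H). *If $\bar y$ is an extended solution, then $y(\lambda)\to\bar y$ and $\sqrt\lambda\,p(\lambda)\to0$.*

**Proof.** We first check that
$$\langle s-\bar s,y-\bar y\rangle\ge\tfrac\mu4\|y-\bar y\|^2-2\varepsilon\quad\text{if }\bar s\in S^\varepsilon\bar y,\ s\in Sy.\tag{4}$$
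After a translation, $\bar y=\bar s=0$. Minty's theorem gives $(w,w^*)\in\operatorname{Gr}S$ with $w^*-s/2=-\frac\mu2(w-y/2)$. Then
$$\begin{aligned}\tfrac12\langle s,y\rangle&=\langle s-w^*,y-w\rangle+\langle w^*,w\rangle-2\langle w^*-s/2,w-y/2\rangle\\&\ge\mu\|y-w\|^2-\varepsilon+\mu\|w-y/2\|^2\ge\tfrac\mu8\|y\|^2-\varepsilon,\end{aligned}$$
which proves (4).

Now choose $\bar s\in S^\varepsilon\bar y$ and $\bar p\in T^\varepsilon A\bar y$ with $\|\bar s+A^*\bar p\|\le\varepsilon$. Apply (4) and the definition of $T^\varepsilon$ to the pairs in (2), and add. This yields
$$\tfrac\mu4\|y(\lambda)-\bar y\|^2+\tfrac\lambda2\|p(\lambda)\|^2\le3\varepsilon+\varepsilon\|y(\lambda)-\bar y\|+\tfrac\lambda2\|\bar p\|^2.$$
Let $\lambda\downarrow0$ and then $\varepsilon\downarrow0$. □

**Proposition 2.4.** *Let $T_1,T_2$ be maximal monotone with intersecting domains. Then $r\in\bar x+(T_1\underset v+T_2)\bar x$ if and only if $(I+T_1+T_{2,\lambda})^{-1}r\to\bar x$ as $\lambda\downarrow0$.*

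**Proof.** Take $S=I-r+T_1$, $T=T_2$ and $A=I$, so that the resolvent in the statement is $y(\lambda)$. Let $x=(I+T_{1,\alpha}+T_{2,\beta})^{-1}r$. Then $x+a+p=r$ with $a\in T_1(x-\alpha a)$ and $p\in T_2(x-\beta p)$. Fix $x_0$, $a_0\in T_1x_0$ and $p_0\in T_2x_0$. By monotonicity,
$$\alpha\langle a-a_0,a\rangle+\beta\langle p-p_0,p\rangle\le\langle r-x-a_0-p_0,x-x_0\rangle.$$
Hence $x$ and $\alpha\|a\|^2$ stay bounded as $(\alpha,\beta)\to0$.

Apply (3) with $y=x-\alpha a$, $s=y-r+a$, $b=x-\beta p$ and $\lambda=\alpha+\beta$. Here $e=-\alpha a$ and $f=\alpha(x-r)$, so $x-y(\alpha+\beta)\to0$. The result follows from (1). □

The last lemma of this section is needed only in Section 5. It can be deduced from the results of Martínez-Legaz and Svaiter [16]; we give a direct proof.

**Lemma 2.5.** *Let $(w_i,w_i^*)\in X\times X$ and weights $\varepsilon_i\ge0$, $i\in\mathcal I$, satisfy $\langle w_i^*-w_j^*,w_i-w_j\rangle\ge-\varepsilon_i-\varepsilon_j$. Then there is a maximal monotone $M$ with $w_i^*\in M^{\varepsilon_i}w_i$ for all $i$.*

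**Proof.** Let $(e_i)$ be the usual basis of $\ell_2(\mathcal I)$. The pairs $\big((w_i,\sqrt{\varepsilon_i}e_i),(w_i^*,\sqrt{\varepsilon_i}e_i)\big)$ form a monotone set. Let $\widetilde M$ be a maximal monotone extension of it. Define $w^*\in Mw$ to mean that $(w^*,-\eta)\in\widetilde M(w,\eta)$ for some $\eta$.

The operator $M$ is monotone. It is maximal because $I+\widetilde M$ takes every value $(r,0)$, so that $I+M$ is onto. Finally, monotonicity of $\widetilde M$ gives $\langle w^*-w_i^*,w-w_i\rangle\ge\|\eta\|^2-\varepsilon_i$. □

## 3. Nonexpansive iterations in finite dimensions

The following inequality bounds a sum over all dyadic scales by a maximum, with a constant that does not depend on the number of scales.

**Theorem 3.1.** *Let $(z_n)_{n\ge0}$ be a sequence in a Euclidean space of dimension $d$ such that $\|z_{i+1}-z_{j+1}\|\le\|z_i-z_j\|$ for all $i,j$. Then, for every $m\ge1$,*
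$$\sum_{j\ge0,\ 2^j\le m}\frac{\|z_{m+2^j}-z_m\|}{2^{j/2}}\le C_d\max_{1\le k\le m}\frac{\|z_k-z_0\|}{\sqrt k},$$
*where $C_d=(d+1)\big(21+8\log_2(d+1)\big)$.*

**Proof.** We may suppose that the maximum equals $1$. For $k\le m$, put $u_k(i)=(z_{i+k}-z_i)/\sqrt k$. Its norm is at most $1$ and is nonincreasing in $i$. We claim that
$$\frac1m\sum_{i=0}^{m-1}|\langle u_\sigma(i),u_\tau(i)\rangle|\le3\Big(\frac\sigma\tau\Big)^{1/4}+\frac\tau m,\qquad1\le\sigma<\tau\le m.\tag{5}$$

Let $c(i)=\langle z_{i+\sigma}-z_i,z_{i+\tau}-z_i\rangle$. Then
$$2c(i)=\|z_{i+\sigma}-z_i\|^2+\|z_{i+\tau}-z_i\|^2-\|z_{i+\tau}-z_{i+\sigma}\|^2.$$
The three squares are nonincreasing in $i$ and are bounded by $\sigma$, $\tau$ and $\tau-\sigma$. Consequently $\sum_{i\ge0}|c(i+1)-c(i)|\le\tau$. Put $\ell=\lceil\sqrt{\sigma\tau}\,\rceil\le\tau$ and $\bar c(i)=\ell^{-1}\sum_{k=0}^{\ell-1}c(i+k)$. We obtain
$$\sum_{i\ge0}|c(i)-\bar c(i)|\le(\ell-1)\tau\le\tau\sqrt{\sigma\tau}.\tag{6}$$

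To estimate $\bar c(i)$, observe that
$$\Big\|\sum_{k=0}^{\ell-1}(z_{i+k+\sigma}-z_{i+k})\Big\|=\Big\|\sum_{k=0}^{\sigma-1}(z_{i+k+\ell}-z_{i+k})\Big\|\le\sigma\sqrt\ell.$$
Moreover, for $0\le k<\ell$, the vector $z_{i+k+\tau}-z_{i+k}$ differs from $z_{i+\tau}-z_i$ by at most $2\sqrt{\ell-1}$. Therefore
$$|\bar c(i)|\le\sigma\sqrt{\tau/\ell}+2\sqrt{\sigma(\ell-1)}\le3\sqrt{\sigma\tau}\,(\sigma/\tau)^{1/4}.$$
Together with (6), this proves (5).

For $0<\delta\le1$, let
$$G_\delta=\{j\ge0:2^j\le m,\ \|u_{2^j}(m)\|\ge\delta\},\qquad b=\Big\lceil8\log_2\frac{2(d+1)}\delta\Big\rceil.$$
Suppose that $G_\delta$ has more than $(d+1)b$ elements. Selecting every $b$-th element, we find integers $k_0<\dots<k_d$ with $k_{a+1}\ge2^bk_a$, $m\ge2^bk_d$, and $\|u_{k_a}(i)\|\ge\delta$ for all $i\le m$. By (5), some $i<m$ satisfies
$$\sum_{a\ne a'}|\langle u_{k_a}(i),u_{k_{a'}}(i)\rangle|\le4d(d+1)2^{-b/4}<\delta^2.$$
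The Gram matrix of these $d+1$ vectors is then strictly diagonally dominant, which is impossible in dimension $d$.

Hence $|G_\delta|\le(d+1)\big(9+8\log_2((d+1)/\delta)\big)$. The sum to be estimated equals $\int_0^1|G_\delta|\,d\delta$, which is at most $C_d$. □

The next consequence is a nonlinear relative of the comparison between peak and mean square gains of linear systems due to Boyd and Doyle [5].

**Corollary 3.2.** *Let $(z_n)$ lie in a Euclidean space of dimension $d$ and $(y_n)$ in a Hilbert space. Suppose that, for some $\kappa>0$ and all $i,j$,*
$$\|z_{i+1}-z_{j+1}\|^2+\kappa\|y_i-y_j\|^2\le\|z_i-z_j\|^2.$$
*If $m\le n$ is a power of $2$, then*
$$\Big\|y_n-\frac1m\sum_{k=0}^{m-1}y_{n+k}\Big\|\le\frac{C_d}{2\sqrt\kappa}\max_{1\le k\le m}\frac{\|z_{n-m+k}-z_{n-m}\|}{\sqrt k}.\tag{7}$$

**Proof.** Let $\bar y_j$ be the mean of $y_n,\dots,y_{n+2^j-1}$. Telescoping gives
$$\kappa\sum_{k=0}^{2^j-1}\|y_{n+k+2^j}-y_{n+k}\|^2\le\|z_{n+2^j}-z_n\|^2.$$
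Thus $2\sqrt\kappa\,\|\bar y_{j+1}-\bar y_j\|\le2^{-j/2}\|z_{n+2^j}-z_n\|$. Sum over $2^j<m$ and apply Theorem 3.1 to $(z_{n-m+i})_{i\ge0}$. □

Consider now mappings $N:H\to H$ and $P:H\to Y$ such that, for some $\kappa>0$ and all $z,w$,
$$\|Nz-Nw\|^2+\kappa\|(z-Nz)-(w-Nw)\|^2+\kappa\|Pz-Pw\|^2\le\|z-w\|^2.\tag{8}$$
For $t>0$, the contraction principle gives a unique $w_t$ with
$$Nw_t=(1+1/t)w_t.\tag{9}$$
The classical results on iterations without fixed points [2, 18] describe the orbit at the scale $n$. We need its behavior at the scale $\sqrt n$.

**Theorem 3.3.** *Let $H$ be finite dimensional and assume* (8). *Let $z_n=N^nz_0$ and $y_n=Pz_n$.*

(1) *If $w_t/\sqrt t$ and $Pw_t$ are bounded as $t\to\infty$, then $z_n/\sqrt n$ and $y_n$ are bounded.*

(2) *For $q\in H$, we have $w_t/\sqrt t\to q$ if and only if $z_n/\sqrt{2n}\to q$. In this case $y_n-Pw_{2n}\to0$.*

**Proof.** *Step 1: a mean square estimate.* Suppose that $\|w_t\|=O(\sqrt t)$. By (8) and (9), $\|z_{i+1}-w_t\|\le\|z_i-w_t\|+\|w_t\|/t$. Taking $t=k$, we get $\|z_k-z_0\|\le2\|z_0-w_k\|+\|w_k\|$. Hence there is $K$ such that
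$$\|w_k\|\le K\sqrt k,\qquad\|z_{n+k}-z_n\|\le K\sqrt k\qquad(n\ge0,\ k\ge1).\tag{10}$$

Let $1\le m\le n$. Put $w=w_{2n}$, $v=w/(2n)$ and $g_k=z_{n+k}-w-kv$. Applying (8) to $z_{n+k}$ and $w$ gives
$$\|g_{k+1}\|^2+\kappa\|y_{n+k}-Pw\|^2\le\|g_k\|^2-2k\langle g_{k+1}-g_k,v\rangle.$$
We have $\sum_{k=0}^{m-1}k(g_{k+1}-g_k)=\sum_{k=1}^{m-1}(g_m-g_k)$. By (10), $\|v\|\le K/\sqrt n$ and $\|g_m-g_k\|\le2K\sqrt m$. Summation therefore yields
$$\|g_m\|^2+\kappa\sum_{k=0}^{m-1}\|y_{n+k}-Pw_{2n}\|^2\le\|z_n-w_{2n}\|^2+4K^2m\sqrt{m/n}.\tag{11}$$

Under the hypothesis of (1), take for $m$ the power of $2$ in $(n/2,n]$. By (11), the means of $y_n,\dots,y_{n+m-1}$ are bounded. Assertion (1) now follows from (7) and (10).

*Step 2: from the curve to the orbit.* Suppose that $w_t/\sqrt t\to q$. Put $E=\limsup\|z_n-w_{2n}\|/\sqrt n$, which is finite by (10). Fix $0<h<1$. For a large integer $n'$, let $n=\lceil n'/(1+h)\rceil$ and $m=n'-n$. Then $g_m=z_{n'}-(1+\frac m{2n})w_{2n}$, and
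$$n^{-1/2}\big\|(1+\tfrac m{2n})w_{2n}-w_{2n'}\big\|\to\sqrt2\,\|q\|\big(1+\tfrac h2-\sqrt{1+h}\big)\le\|q\|h^2.$$
Thus (11) gives $\sqrt{1+h}\,E\le(E^2+4K^2h^{3/2})^{1/2}+\|q\|h^2$. Squaring, we find $hE^2=O(h^{3/2})$. Hence $E=0$, that is, $z_n/\sqrt{2n}\to q$.

*Step 3: from the orbit to the curve.* Suppose that $z_n/\sqrt{2n}\to q$. By (8) and (9),
$$\|z_{k+1}-w_t\|^2-\|z_k-w_t\|^2\le\tfrac2t\langle z_{k+1}-w_t,w_t\rangle.$$
Fix $h>0$ and sum over $n\le k<n+m$, where $n=\lfloor t/2\rfloor$ and $m=\lfloor ht/2\rfloor$. Write $W_t=w_t/\sqrt t$ and let $\bar z$ be the mean of $z_{n+1},\dots,z_{n+m}$. Then
$$\frac{\|z_{n+m}\|^2-\|z_n\|^2}t-2\Big\langle\frac{z_{n+m}-z_n}{\sqrt t},W_t\Big\rangle\le\frac{2m}t\Big\langle\frac{\bar z}{\sqrt t}-W_t,W_t\Big\rangle.$$
As $t\to\infty$, we have $\bar z/\sqrt t\to\beta_hq$ with $1\le\beta_h\le\sqrt{1+h}$. It follows that $W_t$ is bounded and that each of its cluster points $W$ satisfies
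$$h\|q\|^2-2(\sqrt{1+h}-1)\langle q,W\rangle\le h\langle\beta_hq-W,W\rangle.$$
Dividing by $h$ and letting $h\downarrow0$ gives $\|q-W\|^2\le0$.

*Step 4: single iterates.* Assume that both limits hold. Put $d_n=z_n-z_{n+1}$. By (8), $\|d_n\|$ is nonincreasing and $d_{n+1}-d_n\to0$. Hence, for every $k$,
$$k\lim_n\|d_n\|=\lim_n\|z_{n+k}-z_n\|\le K\sqrt k,$$
so $d_n\to0$.

Fix an integer $L\ge1$. For large $n$, let $m$ be the power of $2$ with $\frac n{2(L+1)}<m\le\frac n{L+1}$. By (11) and $E=0$,
$$\limsup_n\ \kappa\Big\|\frac1m\sum_{k=0}^{m-1}y_{n+k}-Pw_{2n}\Big\|^2\le\frac{4K^2}{\sqrt L}.\tag{12}$$
Consider the quotients on the right of (7). For fixed $k$, the quotient tends to $0$ because $d_n\to0$. Since $n-m\ge Lk$, it is also bounded by $\|z_{(L+1)k}-z_{Lk}\|/\sqrt k$. As $k\to\infty$, this bound tends to $\sqrt2\|q\|(\sqrt{L+1}-\sqrt L)\le\|q\|/\sqrt L$.

The maximum in (7) therefore has upper limit at most $\|q\|/\sqrt L$. Combine (7) with (12) and let $L\to\infty$. □

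## 4. Splitting methods for generalized sums and compositions

Assume (H). Each of the following methods has the form $z_{n+1}=Nz_n$, with *primal iterates* $y_n=Pz_n$.

**(U)** *The Uzawa method*, in the form studied by Tseng [24]. Here $H=X$, $\gamma>0$, $\gamma\|A\|^2<2\mu$, and
$$Pz=S^{-1}(-A^*z),\qquad Nz=J_{\gamma T^{-1}}(z+\gamma APz).$$

**(DR)** *The Douglas–Rachford method* [15]. Here $H=X=Y$, $A=I$, $\gamma>0$, and
$$Pz=J_{\gamma S}z,\qquad Nz=z+J_{\gamma T}(2Pz-z)-Pz.$$

**(CP)** *The Chambolle–Pock method* [7, 25]. Here $H=Y\times X$, $\tau,\gamma>0$, $\tau\gamma\|A\|^2<1$, and, for $z=(y,p)$,
$$Pz=J_{\tau S}(y-\tau A^*p),\qquad Nz=\big(Pz,\ J_{\gamma T^{-1}}(p+\gamma A(2Pz-y))\big).$$

Put $c=\gamma$ for (DR), and $c=1/\gamma$ for the other two methods.

**Theorem 4.1.** *Let $X$ and $Y$ be finite dimensional and assume* (H). *For each of the three methods and every starting point:*

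(1) *The sequence $(y_n)$ is bounded, and $\|z_n\|=O(\sqrt n)$.*

(2) *The sequence $z_n/\sqrt n$ converges if and only if $\sqrt\lambda\,p(\lambda)$ converges as $\lambda\downarrow0$. In this case*
$$y_n-y\Big(\frac c{2n+1}\Big)\to0.$$

(3) *If $\bar y$ is an extended solution, then $y_n\to\bar y$.*

(4) *If the graphs of $S$ and $T$ are semialgebraic, then $\lim_{\lambda\downarrow0}y(\lambda)$ exists and $y_n$ converges to it. In particular, the limit does not depend on the method, the steps or the starting point.*

**Proof.** We first verify (8). The symbol $\Delta$ denotes the difference between the values of a quantity at two points of $H$.

For (U), put $Gz=z+\gamma APz$. Strong monotonicity of $S$ and firm nonexpansiveness of the resolvent give
$$\|\Delta N\|^2+\|\Delta G-\Delta N\|^2\le\|\Delta G\|^2\le\|\Delta z\|^2-\gamma(2\mu-\gamma\|A\|^2)\|\Delta P\|^2.$$
Since $\Delta z-\Delta N=(\Delta G-\Delta N)-\gamma A\Delta P$, inequality (8) follows.

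For (DR), put $y=Pz$, $b=J_{\gamma T}(2y-z)$, $s=(z-y)/\gamma\in Sy$ and $p=(2y-z-b)/\gamma\in Tb$. Then $Nz=y-\gamma p$ and $z-Nz=y-b=\gamma(s+p)$. Hence
$$\langle\Delta z-\Delta N,\Delta N\rangle=\gamma\langle\Delta s,\Delta y\rangle+\gamma\langle\Delta p,\Delta b\rangle\ge\gamma\mu\|\Delta P\|^2,$$
which implies (8).

For (CP), we follow [13] and equip $H$ with the inner product given by the positive definite operator $V(y,p)=(y/\tau-A^*p,\ p/\gamma-Ay)$. If $Nz=(y,p)$, then
$$V(z-Nz)=(s+A^*p,\ b-Ay)\quad\text{for some }s\in Sy,\ b\in T^{-1}p.$$
Thus $\langle\Delta z-\Delta N,\Delta N\rangle_V\ge\mu\|\Delta P\|^2$, and (8) holds again.

Next we compare the curve (9) with the path (2). Take $z=w_t$, so that $z-Nz=-Nz/(1+t)$, and let $\lambda=c/(1+t)$. For (DR) and (CP), define $y,s,b,p$ as above. For (U), put $y=Pz$, $s=-A^*z$, $p=Nz$ and $b=Ay+(z-p)/\gamma$. In all cases $y=Pw_t$, $s\in Sy$ and $p\in Tb$. The errors $e,f$ of Lemma 2.2 are as follows.

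| Method | $Nw_t$ | $(1+t)e$ | $(1+t)f$ |
|---|---|---|---|
| (U) | $p$ | $A^*p$ | $0$ |
| (DR) | $y-\gamma p$ | $p-y/\gamma$ | $-y$ |
| (CP) | $(y,p)$ | $A^*p-y/\tau$ | $-Ay$ |

By (3), there is a constant $C$ such that, for $\lambda\le1$,
$$\|y-y(\lambda)\|^2+\lambda\|p-p(\lambda)\|^2\le C\lambda\big(\|y\|^2+\lambda\|p\|^2\big).$$
Since $(y(\lambda),\sqrt\lambda\,p(\lambda))$ is bounded, so is $(y,\sqrt\lambda\,p)$ for small $\lambda$, and their difference tends to $0$. Consequently,
$$Pw_t-y(\lambda)\to0,\qquad w_t/\sqrt t-Q\big(\sqrt\lambda\,p(\lambda)\big)\to0,$$
where $Q:X\to H$ is a nonzero multiple of the identity, or of $p\mapsto(0,p)$ for (CP). Assertions (1) and (2) now follow from Theorem 3.3.

Assertion (3) follows from (2) and Proposition 2.3.

In case (4), the curve $\lambda\mapsto(y(\lambda),\sqrt\lambda\,p(\lambda))$ is bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. Its coordinates are monotone near $0$ [8, Chapter 3], so it has a limit and (2) applies. □

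Take $S=I-r+T_1$, $T=T_2$, $A=I$, $\gamma=1$ and $z_0=0$ in (U). We obtain Dykstra's algorithm as formulated in [3], written with a single correction variable:
$$y_n=J_{T_1}(r-z_n),\qquad z_{n+1}=z_n+y_n-J_{T_2}(z_n+y_n).\tag{13}$$

**Corollary 4.2.** *Let $T_1,T_2$ be maximal monotone on $\mathbb R^d$ with intersecting domains, and let $r\in\mathbb R^d$. The sequence $(y_n)$ in* (13) *is bounded. If $r\in\bar y+(T_1\underset{\rm ext}+T_2)\bar y$, it converges to $\bar y$. If $T_1$ and $T_2$ are semialgebraic, their variational sum is maximal monotone and*
$$y_n\to\big(I+(T_1\underset v+T_2)\big)^{-1}r.$$

**Proof.** Since $\bar y-r+T_1^\varepsilon\bar y\subset S^\varepsilon\bar y$, the first two assertions follow from Theorem 4.1(1) and (3). In the semialgebraic case, Theorem 4.1(4) and Proposition 2.4 identify the limit. They also show that $I+(T_1\underset v+T_2)$ is onto, which gives maximality. □

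**Corollary 4.3.** *Let $S,T$ be maximal monotone on $\mathbb R^d$ with intersecting domains, and let $S$ be strongly monotone. The primal iterates of all three methods converge to the zero of $S\underset{\rm ext}+T$ if it has one. If $S$ and $T$ are semialgebraic, then $S\underset v+T$ has a unique zero, and they converge to it.*

**Proof.** Only the identification of $\bar y=\lim y(\lambda)$ remains. Since $y(\lambda)$ is a fixed point of $(I+S+T_\lambda)^{-1}$, we have $(I+S+T_\lambda)^{-1}\bar y\to\bar y$. By Proposition 2.4, $\bar y$ is a zero of $S\underset v+T$. This operator is contained in the lower limit of $S+T_\lambda$, so it is strongly monotone and the zero is unique. □

The choice $S=I-r$ in Theorem 4.1 gives the corresponding result for compositions.

**Corollary 4.4.** *Let $X,Y$ be finite dimensional, $T$ maximal monotone, and $A(Y)\cap\operatorname{Dom}T\neq\emptyset$. With $S=I-r$, the primal iterates of* (U) *and* (CP) *converge to $(I+(A^*TA)_{\rm ext})^{-1}r$ whenever this point exists. If $T$ is semialgebraic, they converge to $(I+(A^*TA)_v)^{-1}r$ for every $r$.*

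**Remark 4.5.** (a) Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and strongly monotone. Let $S=F+N_C$ and $T=N_D$, where $C,D$ are intersecting closed convex sets. By [11, Corollary 3.6], the extended sum contains $F+N_{C\cap D}$. The three methods therefore solve the variational inequality for $F$ on $C\cap D$, even when the sets only touch.

(b) The proof of Theorem 4.1(4) applies equally to graphs definable in one o-minimal structure on the real field.

(c) For general operators, we do not know whether convergence of $y(\lambda)$ alone implies convergence of $y_n$.

The semialgebraic case is not contained in assertion (3), as the next example shows.

**Example 4.6.** On $\mathbb R^2$, let $T_1(x,u)=(x,-x^2/u)$ for $u>0$, let $T_1(0,0)=\{0\}\times(-\infty,0]$, and let $T_1$ be empty elsewhere. For $u,u'>0$,
$$\langle T_1(x,u)-T_1(x',u'),(x-x',u-u')\rangle=(xu'-x'u)^2/(uu').$$
The comparison with the origin is immediate, and $I+T_1$ is onto. Thus $T_1$ is maximal monotone.

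Let $L=\mathbb R\times\{0\}$ and $T_2=N_L$. If $(x^*,u^*)\in T_1^\varepsilon(x,0)$, then $xx^*-(x+x^*)x'-u^*u'\ge-\varepsilon$ for all $x'$ and all $u'>0$. Hence $x^*=-x$ and $x^2\le\varepsilon$. The graph of the extended sum is therefore $\{0\}\times L^\perp$.

For $r=(a,b)$, direct calculation gives $y(\lambda)\to(a/2,0)$ and $\sqrt\lambda\,p(\lambda)\to(0,|a|/2)$. So the variational sum is $I+N_L$, and (13) converges for every $r$, although the resolvent of the extended sum is defined only when $a=0$.

## 5. Two counterexamples

We first show that Theorem 4.1(1) and (3) fail in infinite dimensions.

**Theorem 5.1.** *There are a maximal monotone operator $T_1$ on $\ell_2$ with linear graph, a closed subspace $L$ and a point $r$ with the following properties. The extended sum $T_1\underset{\rm ext}+N_L$ is the maximal monotone operator $N_{\{0\}}$. For $S=I-r+T_1$, $T=N_L$, $A=I$, $\gamma=1$ and $z_0=0$, the primal iterates of both* (U) *and* (DR) *are unbounded.*

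**Proof.** We use the classical cascade realization of a finite Blaschke product of the right half-plane,
$$B(s)=\omega\prod_{j=1}^m\frac{s-\bar c_j}{s+c_j},\qquad m\ge1,\quad\operatorname{Re}c_j>0,$$
where the unimodular constant $\omega$ is chosen so that $B(0)=-1$.

Put $a_j=\sqrt{\operatorname{Re}c_j}$. For $(\alpha_0,v)\in\mathbb C\times\mathbb C^m$, define
$$u_j=a_j\alpha_{j-1}-c_jv_j,\qquad\alpha_j=\alpha_{j-1}-2a_jv_j,\qquad\beta=\omega\alpha_m.$$
Regard $\mathbb C\times\mathbb C^m$ as a real Hilbert space. Let the graph of $T_B$ consist of all the pairs
$$\Big(\big(\tfrac{\alpha_0+\beta}2,u\big),\big(\tfrac{\alpha_0-\beta}2,-v\big)\Big).$$
Since $|\alpha_{j-1}|^2-|\alpha_j|^2=4\operatorname{Re}(u_j\bar v_j)$, the two members of each pair are orthogonal. The graph is a complex subspace of dimension $m+1$, so $T_B$ is maximal monotone. Solving $u=sv$ recursively shows that, for $\operatorname{Re}s\ge0$,
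$$(x^*,-v)\in T_B(x,sv)\implies x-x^*=B(s)(x+x^*).\tag{14}$$
For every $\alpha_0$ we can choose $v$ so that $u=0$, and then $\beta=-\alpha_0$. With $L_B=\mathbb C\times\{0\}$, it follows that $T_B(0)+L_B^\perp$ is the whole space.

Run the two methods for $T_B$, $L_B$ and $r=(1,0)$, and write $y_n=(x_n,u_n)$. Their definitions give $(x_n^*,-v_n)\in T_B(x_n,u_n)$, where $x_{-1}=0$ and
$$\begin{aligned}\text{(U):}\quad&x_n^*=1-x_n,&v_n&=u_0+\dots+u_n;\\\text{(DR):}\quad&x_n^*=1+x_{n-1}-2x_n,&v_n&=(u_0+\dots+u_n)+u_n.\end{aligned}$$
These sequences grow at most linearly, so we may apply (14) to their generating functions for $|\zeta|<1$. Put $g(\zeta)=\zeta$ for (U) and $g(\zeta)=1/(2-\zeta)$ for (DR), and let $G=\frac12(1+B(1-g))$. We find that $\sum x_n\zeta^n$ equals, respectively,
$$\frac G{1-\zeta}\qquad\text{and}\qquad\frac G{1-\zeta}-\frac G{1/G+1-\zeta}.$$
The last fraction is bounded by $1$, because $|G|\le1$ and $\operatorname{Re}(1/G)\ge1$. In both cases, therefore,
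$$|x_n|\ge\tfrac12|\Lambda_n(B)|-2,\tag{15}$$
where $\Lambda_n(B)$ is the sum of the Taylor coefficients of $B(1-g(\zeta))$ of orders $0,\dots,n$. We use the same notation for any function holomorphic in the half-plane.

We claim that $\sup_{n,B}|\Lambda_n(B)|=\infty$ for each $g$. The function $e^{-t(1-g)}$ generates a compound Poisson distribution with mean $t$ and variance at most $3t$. By Chebyshev's inequality, $\Lambda_n(e^{-\theta ns})$ tends to $1$ for $0\le\theta<1$ and to $0$ for $\theta>1$. Fejér's polynomials
$$\Phi_K(w)=\sum_{k=1}^K\frac{w^{K-k}-w^{K+k}}k$$
are bounded on the unit disc by an absolute constant, whereas
$$\lim_n\Lambda_n\big(\Phi_K(e^{-ns/K})\big)=\sum_{k=1}^K\frac1k.$$
By Carathéodory's theorem [12, Chapter I, Theorem 2.1], every holomorphic function bounded by $1$ is a locally uniform limit of finite Blaschke products. The quantity $|\Lambda_n|$ is continuous for this convergence and is unchanged by unimodular factors. The claim follows.

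Choose countably many products $B$ for which both suprema are infinite. Let $T_1$ and $L$ be the Hilbert direct sums of the corresponding $T_B$ and $L_B$. Then $T_1$ is maximal monotone, and $T_1(0)+L^\perp$ is dense. The extended sum thus contains $N_{\{0\}}$, and it equals this operator because it is monotone.

For each method, the mappings $r\mapsto y_n$ are continuous and linear, and their norms are unbounded by (15). By the Banach–Steinhaus theorem, both sequences are unbounded for a residual set of $r$. □

Our second example shows that strong monotonicity cannot be transferred from a summand to the extended sum. Its building block is a proximal sequence which rotates while drifting slowly away from the origin, and then briefly reverses its drift. We denote by $e_1$ the first coordinate vector.

**Lemma 5.2.** *Given $k\ge1$ and $\varepsilon>0$, there is a sequence $(w_n)_{n\ge0}$ in $\mathbb R^4$ with $w_0=0$ such that, for $d_n=w_{n-1}-w_n$:*

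(a) *the set $\{(w_n,d_n):n\ge1\}$ is monotone;*

(b) *$\langle d_n-ye_1,w_n-ye_1\rangle\ge-\varepsilon$ for all $n\ge1$ and $y\in\mathbb R$;*

(c) *the first coordinate of some $w_n$ equals $k$;*

(d) *$w_n$ is eventually equal to a point whose first coordinate is $0$.*

*Moreover, $\|w_n\|\le\sqrt{2\varepsilon n}$ and $\|d_n\|\le\sqrt\varepsilon$.*

**Proof.** Write $\mathbb R^4=\mathbb R\times\mathbb C\times\mathbb R$. Put $\sigma=\sqrt{\varepsilon/3}$ and fix $0<\theta\le\min\{10^{-2},\sigma^2/k^2\}$. Choose $t_0\in[\theta^{-4},\theta^{-4}+2\pi]$ with $e^{-it_0}=e^{i\theta}$. For small $h>0$, let
$$n_0=\lfloor t_0/h\rfloor,\qquad m=\Big\lceil\frac{4k}{\sigma\theta\sqrt h}\Big\rceil,\qquad\alpha=\frac k{\sigma m\sqrt h}\le\frac\theta4.$$
Define $W_n=(x_n,\zeta_n,\xi_n)$ by $W_0=(0,1,0)$ and $W_{n-1}-W_n=hF_n$, where
$$F_n=\begin{cases}(0,\ i\zeta_n,\ -\theta^2),&1\le n\le n_0,\\(-\alpha,\ i\zeta_n+\theta/2,\ \theta/4),&n_0<n\le n_0+m.\end{cases}$$
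In the first phase, $\zeta_n=(1+ih)^{-n}$ and $\xi_n=\theta^2nh$. As $h\to0$, we have $\zeta_n-e^{-inh}\to0$ uniformly in this phase. Since $mh\to0$, we also have $W_n\to(0,e^{i\theta},\theta^2t_0)$ uniformly in the second phase. All inequalities below hold for sufficiently small $h$.

If $j$ and $n$ belong to the same phase, then $\langle F_n-F_j,W_n-W_j\rangle=0$. If $j\le n_0<n$, this product equals $\ell_n-\ell_j$, where
$$\ell_n=\big\langle(-\alpha,\ \theta/2,\ \theta/4+\theta^2),W_n\big\rangle.$$
In the second phase,
$$(\ell_n-\ell_{n-1})/h\ge\tfrac\theta2\operatorname{Im}\zeta_n-\tfrac38\theta^2-\tfrac14\theta^3>0.$$
If $(n_0-j)h\le2$, both $\operatorname{Re}\zeta_n$ and $\xi_n$ increase between $j$ and $n_0$, because $\operatorname{Re}(\zeta_n-\zeta_{n-1})=h\operatorname{Im}\zeta_n>0$ there. If $(n_0-j)h>2$, then
$$\ell_{n_0}-\ell_j\ge\tfrac\theta2(\operatorname{Re}\zeta_{n_0}-1)+\tfrac12\theta^3>0.$$
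Thus $\ell_j\le\ell_{n_0}\le\ell_n$, and the pairs $(W_n,F_n)$ form a monotone set.

For $n\le n_0+m$, put $w_n=\sigma h^{-1/2}(W_n-W_0)$. Then $d_n=\sigma\sqrt hF_n$. The first coordinate of $w_n$ is $0$ in the first phase and increases to $k$ in the second. Minimizing over $y$, we see that (b) is equivalent to
$$\sigma^2\langle F_n,W_n-W_0\rangle\ge\tfrac14\langle e_1,w_{n-1}\rangle^2-\varepsilon.$$
In the first phase, $\langle F_n,W_n-W_0\rangle=\operatorname{Im}\zeta_n-\theta^2\xi_n\ge-3$. In the second, this product tends to
$$\sin\theta+\tfrac\theta2(\cos\theta-1)+\tfrac14\theta^3t_0>\frac1{4\theta}.$$
By the choice of $\sigma$ and $\theta$, (b) holds in both phases.

It remains to continue the sequence. Let $\overline W=(0,0,\xi_{n_0}+1)$ and $\bar w=\sigma h^{-1/2}(\overline W-W_0)$. The product $\langle F_n,W_n-\overline W\rangle$ is at least $\theta^2$ in the first phase, and it tends to $\frac\theta2\cos\theta-\frac\theta4>0$ in the second. Now fix $h$. For small $\eta>0$, all pairs $(\bar w,d)$ with $\|d\|\le\eta$ are monotonically related to the pairs $(w_n,d_n)$ and satisfy the inequality in (b).

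Apply Lemma 2.5, giving all these pairs weight $0$ and the pairs $(ye_1,ye_1)$, $y\in\mathbb R$, weight $\varepsilon$. With the resulting operator $M$, continue the sequence by $w_n=J_Mw_{n-1}$. This preserves (a) and (b). As in Rockafellar's finite termination argument [21], $0\in M\bar w$ implies $d_n\to0$, while monotonicity gives $\eta\|w_n-\bar w\|\le\langle d_n,w_n-\bar w\rangle$. Hence $w_n=\bar w$ eventually.

Finally, (b) with $y=0$ gives $\|w_n\|^2\le\|w_{n-1}\|^2+2\varepsilon$ and $\|d_1\|^2\le\varepsilon$. By (a), $\|d_n\|$ is nonincreasing. □

**Theorem 5.3.** *Let $L=\mathbb Re_1\subset\mathbb R^5$. There is a maximal monotone operator $S$ on $\mathbb R^5$ such that*
$$L\setminus\{0\}\subset\operatorname{Dom}S,\qquad S\underset{\rm ext}+N_L=\tfrac12I+N_L,$$
*and the primal iterates of* (DR) *for $S$ and $T=N_L$, with $\gamma=1$ and $z_0=0$, are unbounded.*

**Proof.** We construct $(z_n)$ in $\mathbb R^4\times\mathbb R$ in stages, starting from $z_0=0$. Put $\rho_j=\sum_{i=1}^ji^{-1/2}\in[\sqrt j,2\sqrt j]$. If stage $k$ starts at $Z_k$, its successive points are
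$$Z_k+(w_j^k,\ a_k\rho_j),\qquad1\le j\le m_k.$$
Here $(w^k_j)$ is given by Lemma 5.2 for $k$ and $\varepsilon_k$. Let $n_k\ge1$ be an index from which it is constant, and put $\delta_k=a_k/(4\sqrt{n_k})$. We choose $a_k$, then $\varepsilon_k$, and finally $m_k>n_k$, so that:

(i) $0<a_k\le1$, $a_k\|Z_k\|\le1/k$, and $a_k\le a_{k-1}/(2\sqrt{m_{k-1}})$ for $k>1$;

(ii) $\sqrt{2\varepsilon_k}\le a_k\min\{1,\delta_1,\dots,\delta_{k-1}\}$;

(iii) $\operatorname{diam}\{w_j^k:j\ge0\}\le\delta_ka_k(\rho_{m_k}-\rho_{n_k})$.

Put $D_n=z_{n-1}-z_n$. At the $j$-th point of stage $k$, this vector equals $(d_j^k,-a_k/\sqrt j)$, and $\|d_j^k\|\le a_k$.

We claim that the pairs $(z_n,D_n)$ form a monotone set. Within one stage this follows from (a), since $\rho_j$ and $-1/\sqrt j$ both increase. Now compare the $i$-th point of stage $l$ with the $j$-th point of a stage $k>l$. Let $(\Delta w,\Delta R)$ be the later point minus the earlier one.

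We have $\|\Delta w\|\le\delta_l\Delta R$. Indeed, over the remainder of stage $l$ this inequality follows from (iii) if $i\le n_l$, and it is trivial otherwise. From the start of any later stage to any of its points, it follows from (ii) and the bound on $\|w_n\|$ in Lemma 5.2.

By (i), the monotonicity product is therefore at least
$$\Big(\frac{a_l}{2\sqrt i}-\delta_l\big(\|d_i^l\|+\|d_j^k\|\big)\Big)\Delta R.$$
If $i\le n_l$, this is nonnegative by the definition of $\delta_l$. If $i>n_l$, it is nonnegative because $d_i^l=0$, $\delta_l\le1$ and $\|d_j^k\|\le a_k\le a_l/(2\sqrt i)$. This proves the claim.

The first coordinate of $Z_k$ is $0$. Hence, by (b) and (i), every point of stage $k$ satisfies
$$\langle D_n-ye_1,z_n-ye_1\rangle\ge-\varepsilon_k-2a_k^2-2/k\qquad(y\in\mathbb R).$$
Since $D_n\to0$, it follows that
$$\liminf_n\langle D_n-ye_1,z_n-2ye_1\rangle\ge y^2.$$
Let $e_5$ be the last coordinate vector. Replacing $2ye_1$ by $2ye_1+Re_5$ adds $-R\langle D_n,e_5\rangle$ to the product, and $\langle D_n,e_5\rangle<0$ for every $n$. A large $R>0$ therefore corrects any finite number of terms without decreasing the others. So, for each $y\ne0$ and each $\varepsilon>0$, there are $R_y$ and $R'_\varepsilon$ such that, for all $n$,
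$$\langle D_n-ye_1,z_n-2ye_1-R_ye_5\rangle\ge0,\qquad\langle D_n,z_n-R'_\varepsilon e_5\rangle\ge-\varepsilon.$$
The pairs $(2ye_1+R_ye_5,ye_1)$ and $(R'_\varepsilon e_5,0)$ together form a monotone set. Lemma 2.5 now gives a maximal monotone $M$ with
$$D_n\in Mz_n,\qquad ye_1\in M(2ye_1+R_ye_5),\qquad0\in M^\varepsilon(R'_\varepsilon e_5).\tag{16}$$

Write $\mathbb R^5=L\times L^\perp$, and let $S$ be Spingarn's partial inverse [23] of $M$:
$$(x^*,u^*)\in S(x,u)\iff(x^*,u)\in M(x,u^*).$$
This exchange preserves monotonicity products, hence also maximality and enlargements. By (16), $(S+N_L)x\supset x/2+L^\perp$ for $x\in L\setminus\{0\}$, and $S^\varepsilon0+N_L0\supset L^\perp$ for every $\varepsilon>0$. The extended sum thus contains the maximal monotone operator $\frac12I+N_L$. Being monotone, it equals that operator.

Finally, if $z=(z',z'')$ and $J_Sz=(x,u)$, the Douglas–Rachford step is $Nz=(x,z''-u)=J_Mz$. By (16), its orbit from $0$ is $(z_n)$. The first coordinate of $y_n=J_Sz_n$ is that of $z_{n+1}$, and this coordinate reaches $k$ during stage $k$. □
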